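\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\inn}{\operatorname{in}}

\begin{document}
\title{Exponential Lower and Upper Bounds on the Number of Levels in Sub-Peer Decompositions of Peer-to-Peer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many levels are needed to decompose a static peer-to-peer (P2P) network into an equivalent strictly hierarchical network of sub-peers, when no peer or sub-peer uploads more than it downloads. Xie, van der Schaar and Wesel state that $K$ levels suffice, where $K$ is the length of the longest simple path from the server. This paper shows that the statement fails for networks with cycles, even for \emph{deliverable} networks, in which each peer's download rate equals its maximum flow from the server. The worst-case number of levels for deliverable networks is $2^{\Theta(K)}$. If in addition every link between peers is two-way, it is $2^{\Theta(\sqrt K)}$. The same two orders give the worst-case loss in weighted average download time (WADT) when networks of these classes are replaced by $K$-level networks of sub-peers. The two-way bound also implies that every $n$-vertex graph with a feasible subtour elimination linear program, and every $n$-vertex 2-edge-connected cubic graph, has a path of length $\Omega(\log^2 n)$. This order is optimal for both classes.
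\end{abstract}

\section{Introduction}

P2P systems distribute a file by letting its receivers relay it to one another. Their overlays commonly contain cycles, since two peers that want the same file can each supply chunks to the other. Protocols and optimization problems are simpler when data moves through the overlay one level at a time. It is therefore useful to know what it costs to rearrange an overlay into levels.

Theoretical work has determined the minimum time to serve all peers under upload constraints \cite{Mutualcast}, \cite{Mundinger}, and has studied weighted download times under both upload and download constraints \cite{Xie08}, \cite{Xie10}. The framework of Xie, van der Schaar and Wesel rests on a decomposition theorem \cite[Theorem 2]{Xie08}. Let $K$ be the length of the longest simple path from the server. The theorem states that the peers can be divided into sub-peers that form a strictly hierarchical network with $K$ levels, with all rates between peers preserved. The theorem is then used to minimize the weighted average download time (WADT) over $K$-level networks by a convex program.

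This paper shows that the theorem does not extend beyond acyclic networks as stated, and finds what should replace it. In every network, the number of levels needed equals a cut ratio, called the reuse factor, up to an additive $K^2+2K$. The reuse factor can be arbitrarily large if peers circulate traffic that the server cannot supply. The case of interest is therefore that of deliverable networks, in which each download rate is supported by a flow from the server. For these networks the worst-case number of levels is $2^{\Theta(K)}$, and it drops to $2^{\Theta(\sqrt K)}$ when links between peers are two-way. Both lower bounds use identical peers of bounded degree, all downloading at full speed. Both upper bounds allow arbitrary rates and degrees.

The problem is related to long paths in graphs. Deliverable networks are weighted versions of the flames of Lov\'asz \cite{Flames}. When every peer downloads at the server's rate, deliverability becomes the subtour elimination condition of the traveling salesman problem. In that special case, a path of logarithmic length follows from bounded-degree arborescences \cite{BKN}. Logarithmic paths are also known in undirected graphs under weak relaxations of Hamiltonicity \cite{KMR}, \cite{Tough}, and for 1-tough graphs that order is optimal \cite{Tough}. This paper shows that the undirected subtour constraints force length $\Omega(\log^2 n)$. For 2-edge-connected cubic graphs, Blanchard, Fischer, Lachish and Reidl \cite{Cubic} prove a lower bound of $\Omega(\log^2 n/\log\log n)$ and give examples with longest path $O(\log^2 n)$. The two-way bound closes that gap.

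Section \ref{sec:setup} defines the model. Section \ref{sec:tax} introduces the network classes and relates the number of levels to the reuse factor. Section \ref{sec:bounds} proves the lower and upper bounds. Section \ref{sec:results} applies them to the WADT and to long paths, and Section \ref{sec:conc} concludes.

\section{Setup and Problem Definition}
\label{sec:setup}

A server $s$ distributes a file of unit size to a set $V$ of $N$ peers. Denote the transmission rate from node $v$ to a different node $v'$ by $f(v,v')\ge0$. The edges are the pairs with positive rate, and no edge enters $s$. For sets of nodes, $f(X,Y)$ is the total rate of the edges from $X$ to $Y$. The download rate of peer $v$ is $r_v=f(V\cup\{s\},v)$. For $X\subseteq V$, let
\[
r(X)=\sum_{v\in X}r_v,\qquad \inn(X)=f\big((V\cup\{s\})\setminus X,\,X\big).
\]
Paths and cycles are simple, while walks may repeat nodes and edges. Length is the number of edges.

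\begin{definition}
\textbf{network and level}: A network is a rate assignment in which every peer is reachable from $s$ and $f(v,V)\le r_v$ for every peer $v$. Its level $K$ is the largest length of a directed path starting at $s$.
\end{definition}

\begin{definition}
\textbf{decomposition}: A decomposition with $L$ levels divides each peer into sub-peers and places each sub-peer in one of the levels $1,\dots,L$. The server sends only to level $1$, and level $k$ sends only to level $k+1$. No sub-peer uploads more than it downloads. For distinct nodes $v$ and $v'$, the rates from the parts of $v$ to the parts of $v'$ add up to $f(v,v')$.
\end{definition}

These are the equivalent, feasible, strictly hierarchical networks of sub-peers of \cite{Xie08}. The condition $f(v,V)\le r_v$ is necessary for one to exist, and it is assumed throughout. From now on $L$ denotes the smallest number of levels in a decomposition. The problem is to bound $L$ in terms of $K$.

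The proofs use the max-flow min-cut theorem and flow decomposition \cite{FF}. The latter states that nonnegative edge rates are a weighted sum of directed paths and cycles, where the paths starting at a node have total weight equal to the positive part of its net outflow.

If $f$ is a weighted sum of walks from $s$, each of length at most $\ell$, then $L\le\ell$. To see this, let the $k$-th edge of each walk enter a sub-peer in level $k$. An acyclic network is a weighted sum of paths from $s$, so it has $L\le K$, in agreement with \cite{Xie08}. The general proof in \cite{Xie08} equates the total download rate of the sub-peers of a peer with that peer's original rate. This presupposes that all its incoming edges have been fully assigned, which cannot be assumed when there are cycles.

\section{Taxonomy of Cyclic Overlay Networks}
\label{sec:tax}

This section introduces the quantity that controls $L$ and the two classes of networks for which it will be bounded.

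\begin{definition}
\textbf{reuse factor}: For $U\subseteq V$, let
\[
\rho(U)=\max_{\emptyset\ne X\subseteq U}\frac{r(X)}{\inn(X)},\qquad \Phi(U)=1+\rho(U),
\]
with $\rho(\emptyset)=0$. The reuse factor of the network is $\rho=\rho(V)$.
\end{definition}

Let $H$ be the undirected graph on $V$ in which two peers are adjacent if either sends to the other. A set $X$ is called connected or 2-connected if the induced graph $H[X]$ is. Both $r$ and $\inn$ are additive over the components of $H[X]$. Hence the maximum above is attained by a connected set, and $\Phi(U)$ is the largest value of $\Phi$ on a component of $H[U]$.

\subsection{The deliverable P2P network}

\begin{definition}
\textbf{deliverable network}: A network is deliverable if $r_v\le\inn(X)$ whenever $v\in X\subseteq V$.
\end{definition}

Equivalently, the maximum flow from $s$ to each peer $v$ is $r_v$. In the static model, the best download time of a peer is the reciprocal of this maximum flow \cite[Lemma 3]{Xie10}. Thus the deliverable networks are those in which the download times $1/r_v$ used in \cite{Xie08} are achieved.

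\begin{lemma}\label{lem:delete}
In a deliverable network, $\Phi(U)\le(1+|Z|)\,\Phi(U\setminus Z)$ for all $U,Z\subseteq V$.
\end{lemma}

\emph{Proof}: Let $X\subseteq U$ be nonempty. Each peer of $X\cap Z$ downloads at most $\inn(X)$, and hence uploads at most $\inn(X)$. Therefore $\inn(X\setminus Z)\le(1+|Z|)\inn(X)$, and
\[
r(X)\le |Z|\inn(X)+\rho(U\setminus Z)(1+|Z|)\inn(X).
\]
Divide by $\inn(X)$ and add $1$. Q.E.D.

\subsection{The two-way P2P network}

\begin{definition}
\textbf{two-way network}: A network is two-way if $f(v,v')>0$ implies $f(v',v)>0$ for all peers $v,v'$. The two rates may differ.
\end{definition}

Let $D$ be the largest number of vertices on a path of $H$. In a two-way network, one can follow a path from $s$ until it first meets a longest path of $H$, and then continue toward the farther end. Hence
\begin{equation}\label{eq:D}
D\le 2K-1 .
\end{equation}

\begin{definition}
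\textbf{chain}: A chain is a sequence $B_1,\dots,B_m$ of sets of peers, each 2-connected or an adjacent pair, in which consecutive sets share exactly one peer and all other pairs of sets are disjoint.
\end{definition}

A chain contains a path on $m+1$ vertices, so $m\le D-1$. The empty chain is allowed. The next lemma reduces $\Phi$ to 2-connected sets. An analogous reduction for treedepth appears in \cite[Lemma 3]{Treedepth}.

\begin{lemma}\label{lem:chain}
In a deliverable network, every $U\subseteq V$ contains a chain with $\Phi(U)\le 2+2\sum_{i=1}^m\Phi(B_i)$.
\end{lemma}

\emph{Proof}: Assume $U\neq\emptyset$, and let the connected set $X$ attain $\rho(U)$. If $|X|=1$, then $\Phi(U)=2$. Otherwise fix $o\in X$ and consider the blocks of $H[X]$, that is, its bridges and its maximal 2-connected subgraphs.

For a block $B$, let $p_B$ be its vertex nearest to $o$, and let $B^\circ=B\setminus\{p_B\}$. The sets $B^\circ$ partition $X\setminus\{o\}$. Call $B'$ a child of $B$ if $p_{B'}\in B^\circ$. Let $X_B$ be the union of $B^\circ$ and the corresponding sets of all descendants of $B$. The only neighbor of $X_B$ in the rest of $X$ is $p_B$.

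For $Y\subseteq X$, let $\alpha(Y)$ be the rate entering $Y$ from outside $X$, and let $\beta(Y)=r(Y)-f(Y,X)$. Both functions are nonnegative and additive, and $\alpha(X)=\beta(X)=\inn(X)$. For $p=p_B$, deliverability gives
\[
r_p\le\inn(X_B\cup\{p\})=r_p-f(X_B,p)+\alpha(X_B),
\]
so $f(X_B,p)\le\alpha(X_B)$. Counting $r(X_B)$ in two ways gives
\[
\alpha(X_B)+f(p,X_B)=\beta(X_B)+f(X_B,p),
\]
so $f(p,X_B)\le\beta(X_B)$. With $B'$ ranging over the children of $B$, it follows that
\[
\inn(B^\circ)=\alpha(B^\circ)+f(p,B^\circ)+\sum_{B'}f(X_{B'},p_{B'})\le\alpha(X_B)+\beta(X_B).
\]
Since $r_o\le\inn(X)$ and $r(B^\circ)\le\rho(B)\inn(B^\circ)$,
\[
r(X)\le\inn(X)+\sum_{v\in X}\big(\alpha(v)+\beta(v)\big)\sum_{B:\,v\in X_B}\rho(B).
\]
For each $v$, the blocks in the inner sum form a chain. The chain with the largest sum satisfies $\rho(U)\le1+2\sum_i\rho(B_i)$. Q.E.D.

\subsection{Network of sub-peers}

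\begin{theorem}\label{thm:reuse}
Every network, deliverable or not, satisfies
\[
\rho\le L\le\rho+2K+\min(N,K^2).
\]
\end{theorem}

\emph{Proof}: For the lower bound, fix a decomposition and a nonempty set $X$. Let $a_k$ be the total download rate of the level-$k$ sub-peers of $X$, and let $b_k$ be the part of it that comes from outside $X$. Then $a_k\le a_{k-1}+b_k$, with $a_0=0$. Hence $a_k\le\sum_j b_j=\inn(X)$ for every $k$, and $r(X)\le L\inn(X)$.

For the upper bound, first note two facts. A directed cycle has length at most $K$, because a path from $s$ can reach it and then visit all its peers. Also, a directed path $P$ among the peers has at most $K^2$ vertices. Indeed, take a path $P'$ from $s$ to the first vertex of $P$, and start a new segment of $P$ at each vertex of $P'$. There are at most $K$ segments. Each extends an initial part of $P'$ to a path, so each has at most $K$ vertices.

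Let $m_v=r_v/\rho$. Every set $X$ satisfies $\sum_{v\in X}m_v\le\inn(X)$. By max-flow min-cut, there is a flow $g\le f$ that is a weighted sum of paths from $s$, in which the paths ending at $v$ have total weight $m_v$.

The net outflow of $f-g$ at peer $v$ is at most $m_v$. Decompose $f-g$ into paths and cycles. Splitting weights where necessary, append the paths that start at $v$ to the paths of $g$ that end at $v$. This writes $f$ as a sum of three parts:
\begin{itemize}
\item paths from $s$;
\item for each peer $v$, a family $\mathcal W_v$ of walks from $s$ through $v$, of total weight $m_v$ and length at most $K+\min(N,K^2)$;
\item cycles $C$ with weights $\gamma_C$.
\end{itemize}

It remains to insert the cycles into the walks. This is done by sorted rounding, as in Shmoys and Tardos \cite{ST}. Give each peer of $C$ a share $\gamma_C/|C|$ of its weight. Fix $v$, and lay out its shares as consecutive intervals starting at $0$, longest cycles first. Let $\ell(y)=|C|$ on the interval of $C$, and let $\ell(y)=0$ after the last interval. Then $\ell$ is nonincreasing and
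\[
\int_0^\infty\ell(y)\,dy=\sum_{C\ni v}\gamma_C\le r_v=\rho\, m_v .
\]
Index the weight of $\mathcal W_v$ by $t\in[0,m_v)$. In the walk with index $t$, insert at $v$ the cycles found at the points $t,\ t+m_v,\ t+2m_v,\dots$. This uses every share exactly and produces finitely many distinct walks. The added length is
\[
\sum_{j\ge0}\ell(t+jm_v)\le\ell(t)+\frac1{m_v}\int_0^\infty\ell(y)\,dy\le K+\rho .
\]
Thus $f$ is a weighted sum of walks from $s$ of the required length. Q.E.D.

For example, the network with $f(s,1)=\varepsilon$ and $f(1,2)=f(2,1)=1$ has $K=2$ and $L\ge2/\varepsilon$. Without deliverability, therefore, no function of $K$ and $N$ bounds $L$. A deliverable network has $\rho\le N$ and hence $L\le4N$.

\section{Bounding the Number of Levels}
\label{sec:bounds}

\subsection{Lower Bounds by Two Constructions}

A \emph{module} is a set of peers with rates among them, together with two incoming and two outgoing external edges of rate $1/2$. Counting these edges, each peer must download and upload at rate $1$, and each nonempty set $X$ of peers must have $\inn(X)\ge1$. A single peer is a module.

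Connecting the incoming edges of a module to the server and dropping the outgoing ones gives a deliverable network. It has $r_v=1$ for all $v$ and $\inn(V)=1$, so Theorem \ref{thm:reuse} gives $L\ge N$. The aim is to build large modules with only short paths.

\begin{lemma}\label{lem:subst}
Suppose a peer of a module has two incoming and two outgoing edges of rate $1/2$. Replacing it by a module $Y$, attached by those four edges, gives a module.
\end{lemma}

\emph{Proof}: Only the cut condition needs checking. If $X$ contains $Y$ or is disjoint from it, the condition is inherited from the original module. Otherwise, submodularity of cuts gives
\[
\inn(X)\ge\inn(X\cap Y)+\inn(X\cup Y)-\inn(Y)\ge1+1-1.
\]
Q.E.D.

The first construction nests a gadget in which two routes cannot be used together. Bj\"orklund, Husfeldt and Khanna \cite{BHK} use this principle to prove hardness of approximating longest directed paths. Here the gadget must also satisfy all the cut conditions.

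\begin{theorem}\label{thm:low1}
For every $K\ge6$, there is a deliverable network of level at most $K$ with $L\ge N\ge2^{K/4}$. The server sends at total rate $1$, every peer downloads at rate $1$, and every peer has at most two parents and two children.
\end{theorem}

\emph{Proof}: Take peers $1,2,3,4,5,x,y$ and the following edges of rate $1/2$:
\begin{align*}
&1\to2,\quad 2\to3,\quad 2\to4,\quad 4\to5,\quad 4\to x,\quad 3\to y,\\
&1\to3,\quad 3\to5,\quad 5\to x,\quad 5\to y,\quad x\to2,\quad x\to4 .
\end{align*}
Both incoming external edges enter peer $1$, and both outgoing ones leave $y$. Every peer then has two incoming and two outgoing edges. Each row is a spanning tree directed away from peer $1$, so every nonempty set has $\inn(X)\ge1$. Hence this is a module.

The paths from $1$ to $x$ are $124x$, $1245x$, $1235x$ and $135x$. Each contains both children of $x$, namely $2$ and $4$, or both parents of $y$, namely $3$ and $5$. Therefore no path from $1$ to $y$ passes through $x$. The paths from $1$ to $y$ are $13y$, $135y$, $123y$, $1235y$ and $1245y$.

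Let $M_0$ be a single peer. Obtain $M_h$ from the module above by replacing each of $x$ and $y$ with a copy of $M_{h-1}$. By Lemma \ref{lem:subst}, $M_h$ is a module, and it has $6\cdot2^h-5$ peers. Its incoming external edges enter a single entry peer, and its outgoing ones leave a single exit peer. A path from the entry of $M_h$ can thus enter each copy at most once, and it projects to a path in the seven-peer module.

Let $\ell_h$ be the largest number of peers on a path from the entry of $M_h$, and let $t_h$ be the largest number on a path from the entry to the exit. Then $\ell_0=t_0=1$, and the lists above give
\[
t_h\le4+t_{h-1},\qquad \ell_h\le\max(4+\ell_{h-1},\ 5+t_{h-1}).
\]
The first term of the maximum covers paths that end in a copy. The second covers paths that end at one of the peers $1,\dots,5$. By induction, $t_h\le4h+1$ and $\ell_h\le4h+2$.

Take $h=\lfloor(K-2)/4\rfloor\ge1$. The level is at most $K$, and $N\ge3\cdot2^h\ge3\cdot2^{(K-5)/4}\ge2^{K/4}$. Q.E.D.

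Already $M_1$ has level at most $6$ and needs at least $7$ levels of sub-peers.

The second construction has the double binary tree shape of the examples in \cite{Cubic}. Its building block is the familiar fractional solution of the subtour constraints on two triangles joined by three paths.

\begin{theorem}\label{thm:low2}
For every $K\ge12$, there is a deliverable two-way network of level at most $K$ with $L\ge N\ge2^{\sqrt{K/3}}$. The server sends at total rate $1$, every peer downloads at rate $1$ and has at most three neighbors, and $f(v,v')=f(v',v)$ for all peers.
\end{theorem}

\emph{Proof}: Take triangles $a_0a_1a_2$ and $b_0b_1b_2$, and paths $a_ix_ib_i$ for $i=0,1,2$. Each triangle link carries rate $1/4$ in each direction, and each other link carries rate $1/2$ in each direction. Node $x_0$ stands for the outside, so its edges are the external edges. Call $a_0$ and $b_0$ the terminals.

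Every cut carries rate at least $1$ in each direction. A split triangle contributes $1/2$, which settles the case where both are split. If exactly one is split, one of the three paths has its ends on opposite sides and contributes another $1/2$. If neither is split, the cut contains a link of each path or both links at some $x_i$. Hence the eight peers form a module.

Let $M'_0$ be a single peer, which serves as both terminals. Obtain $M'_h$ by replacing each of $x_1$ and $x_2$ with a copy of $M'_{h-1}$, with one link attached to each terminal of the copy. This is a module with $7\cdot2^h-6$ peers.

Let $\ell_h$ be the largest number of peers on a path from a terminal, and let $t_h\le\ell_h$ be the largest number on a path between the terminals. Each copy is attached by only two links. A path from a terminal of $M'_h$ therefore visits a copy at most once, and either crosses it or ends there. A path between the terminals crosses an odd number of the two copies, hence exactly one. Thus
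\[
t_h\le6+t_{h-1},\qquad \ell_h\le6+t_{h-1}+\ell_{h-1}.
\]
This gives $t_h\le6h+1$ and $\ell_h\le3h^2+4h+1\le3(h+1)^2$.

Take $h=\lfloor\sqrt{K/3}\rfloor-1\ge1$. The level is at most $K$, and $N\ge2^{h+2}\ge2^{\sqrt{K/3}}$. Q.E.D.

\subsection{Upper Bound for Deliverable Networks}

\begin{theorem}\label{thm:up1}
Every deliverable network of level $K$ has $\rho\le(3^K-1)/2$, and hence $L\le(3^K-1)/2+K^2+2K$.
\end{theorem}

\emph{Proof}: The following claim is proved by induction on $k$. Let $U\subseteq V$ and let $z\notin U$ be a node. Suppose that, within $U\cup\{z\}$, every peer of $U$ is reachable from $z$ and every directed path from $z$ has length at most $k$. Then $\rho(U)\le(3^k-1)/2$. The theorem follows by taking $U=V$ and $z=s$ and applying Theorem \ref{thm:reuse}.

The claim is clear if $U$ is empty, which covers $k=0$. Otherwise let $X$ attain $\rho(U)$. For each strongly connected component $Y$ of the directed graph on $U$, contract $X\cap Y$ to one node if it is nonempty. Contract everything outside $X$ to a source, and drop loops and the edges leaving $X$.

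The result is acyclic, and no node except the source sends more than it receives. It is therefore a weighted sum of paths from the source. Their total weight is $\inn(X)$, and those that visit $X\cap Y$ have total weight $\inn(X\cap Y)$. Since $r(X)\le\sum_Y\rho(Y)\inn(X\cap Y)$, one of these paths visits components $Y_1,\dots,Y_m$ with
\[
\rho(U)\le\sum_{j=1}^m\rho(Y_j).
\]

Follow a path in $U\cup\{z\}$ from $z$ until it first meets $Y_1$. It avoids $Y_2,\dots,Y_m$, since these cannot reach $Y_1$ within $U$. Extend it through $Y_1,Y_2,\dots$ in order, and let $z_j$ be its first peer in $Y_j$. The path has length at least $j$ when it reaches $z_j$. Hence $m\le k$, and the claim applies to $Y_j\setminus\{z_j\}$ and $z_j$ with $k-j$ in place of $k$. Lemma \ref{lem:delete} gives
\[
\rho(Y_j)\le2\Big(1+\frac{3^{k-j}-1}{2}\Big)-1=3^{k-j}.
\]
Summing over $j$ proves the claim. Q.E.D.

\subsection{Upper Bound for Two-Way Networks}

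Fix a deliverable two-way network. In this subsection, all paths and cycles are in $H$. For real $c>0$, let $A(c)$ be the largest value of $\Phi(U)$ over sets $U$ that contain no cycle longer than $c$. Thus $A(c)=\Phi(V)$ for $c\ge D$.

The proof bounds $A(c)$ directly for $c$ of order $\sqrt D$, and then increases $c$ geometrically. At scale $c$, a path gains length $\Omega(c)$ whenever it crosses a set containing a long cycle, so it can make only $O(D/c)$ such crossings. The main step shows that each crossing accounts for only a constant factor in $\Phi$.

Three published results are used.
\begin{itemize}
\item[(F1)] The treedepth of a 2-connected graph is at most the length of its longest cycle \cite{Treedepth}. Treedepth is $0$ for the empty graph, the maximum over the components for a disconnected graph, and one plus the minimum over single-vertex deletions for a connected graph.
\item[(F2)] A 2-connected graph has a tree decomposition in which adjacent bags share two vertices and every torso is 3-connected or a cycle \cite{Tutte}. The torso of a bag is its induced graph, with an edge added on each pair shared with an adjacent bag.
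\item[(F3)] In a 3-connected graph, three pairwise disjoint edges lie on a common cycle unless they form an edge cut \cite[\S6]{Lovasz}.
\end{itemize}

\begin{lemma}\label{lem:base}
$A(c)\le2D\cdot2^c$ for $c\ge2$.
\end{lemma}

\emph{Proof}: By Lemma \ref{lem:delete} with $|Z|=1$ and induction, a set of treedepth $t$ has $\Phi\le2^t$. If $U$ has no cycle longer than $c$, then by (F1) each member of a chain in $U$ has treedepth at most $c$. Lemma \ref{lem:chain} gives $\Phi(U)\le2+2(D-1)2^c$. Q.E.D.

Now fix $c$ and let $\lambda=3c/8$. Call a cycle \emph{long} if its length exceeds $3c/4$. Call a set \emph{rich} if it is 2-connected, contains two disjoint long cycles, and contains no cycle longer than $c$. For a rich set $B$, let $e(B)$ be the largest integer such that every vertex of $B$ starts a path of that length in $B$. Note that $e(B)<D$.

\begin{lemma}\label{lem:cross}
Let $B$ be rich.
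\begin{itemize}
\item[(a)] Any two distinct vertices of $B$ are joined in $B$ by a path longer than $\lambda$.
\item[(b)] If $R,R'\subseteq B$ are disjoint and rich, then $e(B)\ge\lambda+\min(e(R),e(R'))$.
\item[(c)] For each integer $j\ge1$, a chain in $B$ has at most $2j+2$ rich members $R$ with $e(R)>e(B)-j\lambda$.
\end{itemize}
\end{lemma}

\emph{Proof}: (a) By Menger's theorem, there are disjoint paths from the two vertices to a long cycle. Join them along the longer arc.

(b) Take two disjoint paths $P_1,P_2$ in $B$ from $R$ to $R'$, with no interior vertex in $R\cup R'$. From any given vertex of $B$, follow a shortest path in $B$ to $R\cup R'\cup P_1\cup P_2$. If it ends in the interior of some $P_i$, continue along $P_i$ to $R$. The resulting path meets $R\cup R'$ only in its last vertex and avoids one of $P_1,P_2$. By symmetry, suppose it ends in $R$ and avoids $P_2$. Cross $R$ to the end of $P_2$ using (a), follow $P_2$, and finish with a path of length $e(R')$ in $R'$.

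(c) Suppose there are $2j+3$ such members. From any given vertex of $B$, follow a shortest path in $B$ to the chain. Its last vertex lies in at most two members, which are consecutive. At least $j+1$ of the specified members therefore avoid this vertex and lie on the same side of it. Continue along the chain in that direction. Cross the first $j$ of them using (a), and finish with a path of length $e(R)$ in the next one, $R$. The total length exceeds $e(B)$ for every starting vertex, a contradiction. Q.E.D.

\begin{lemma}\label{lem:seven}
Let $B$ be rich, and let $\mathcal F$ be a family of pairwise intersecting rich subsets of $B$. Then some set of at most seven vertices of $B$ meets every member of $\mathcal F$.
\end{lemma}

\emph{Proof}: Apply (F2) to $H[B]$. The bags that meet a member of $\mathcal F$ form a subtree. These subtrees intersect pairwise, so some bag $W$ meets every member. Let $Q$ be its torso.

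Each component of $H[B\setminus W]$ has exactly two neighbors in $W$, and they are adjacent in $Q$. For an edge $ab$ of $Q$, let the \emph{piece} $P_{ab}$ consist of $a$, $b$ and all components with these two neighbors. Each piece contains an $a$--$b$ path, and distinct pieces share no vertex outside $W$. Paths and cycles of $Q$ therefore lift to $B$ by replacing each edge with any such path in its piece.

Call $ab$ \emph{heavy} if $P_{ab}$ contains an $a$--$b$ path longer than $c/3$. No cycle of $Q$ contains three heavy edges, since it would lift to a cycle longer than $c$. It follows that $Q$ has no four pairwise disjoint heavy edges $q_1,\dots,q_4$. This is clear if $Q$ is a cycle. If $Q$ is 3-connected, (F3) would make both $\{q_1,q_2,q_3\}$ and $\{q_1,q_2,q_4\}$ edge cuts. Their symmetric difference would be a cut of two edges, which is impossible. The ends of a maximal matching of heavy edges thus form a set $Z_0$ of at most six vertices that meets every heavy edge.

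If $Z_0$ meets every member of $\mathcal F$, the proof is complete. Otherwise let $R\in\mathcal F$ avoid $Z_0$, and let $C,C'$ be disjoint long cycles in $R$.

Suppose each of $C,C'$ has at least three vertices in $W$. They then project to disjoint cycles of $Q$, so $Q$ is 3-connected. By Menger's theorem, three disjoint paths of $Q$ join the two projections and meet them only at their ends. These lift to three disjoint paths between $C$ and $C'$. For each pair of the paths, form a cycle using the arcs of $C$ and $C'$ that contain the ends of the third path. The three cycles have total length at least $2|C|+2|C'|>3c$, a contradiction.

So one of the two cycles, say $C$, has at most two vertices in $W$, and it lies in a single piece $P_{ab}$. Two disjoint paths from $\{a,b\}$ to $C$ exist in $B$, and they stay inside this piece. With the longer arc of $C$, they form an $a$--$b$ path longer than $3c/8$. Hence $ab$ is heavy, and one may assume $b\in Z_0$.

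The set $R\setminus\{a\}$ is connected, avoids $a$ and $b$, and meets $P_{ab}\setminus\{a,b\}$. It is therefore contained in $P_{ab}\setminus\{a,b\}$. A member of $\mathcal F$ that avoids $Z_0\cup\{a\}$ must intersect $R$, so by connectedness it too would lie in $P_{ab}\setminus\{a,b\}$. It would then miss $W$, a contradiction. Hence $Z_0\cup\{a\}$ meets every member. Q.E.D.

\begin{lemma}\label{lem:scale}
$A(c)\le64D^3\cdot2^{64D/(3c)}\,A(3c/4)$ for every $c>0$.
\end{lemma}

\emph{Proof}: Put $A'=A(3c/4)$ and $\Lambda=32D^2A'$. All sets in this proof have no cycle longer than $c$. A chain member that is not rich has no two disjoint long cycles, so deleting at most $D$ vertices leaves it with no long cycle. By Lemma \ref{lem:delete}, such a member has
\begin{equation}\label{eq:poor}
\Phi\le(D+1)A'.
\end{equation}

Next, every rich set $B$ satisfies
\begin{equation}\label{eq:rich}
\Phi(B)\le\Lambda\cdot256^{e(B)/\lambda}.
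\end{equation}
The proof is by induction on $|B|$. Let $\mathcal F$ be the family of rich sets $R\subseteq B$ with $e(R)>e(B)-\lambda$. Its members intersect pairwise by Lemma \ref{lem:cross}(b). Lemma \ref{lem:seven} gives a set $Z\subseteq B$ of at most seven vertices meeting all of them. This set is nonempty because $B\in\mathcal F$. By Lemmas \ref{lem:delete} and \ref{lem:chain}, some chain in $B\setminus Z$ satisfies
\[
\Phi(B)\le8\,\Phi(B\setminus Z)\le16+16\sum_i\Phi(B_i).
\]
By (\ref{eq:poor}), the constant term and the members that are not rich contribute at most
\[
16+16(D-1)(D+1)A'\le\Lambda/2 .
\]
A rich member avoids $Z$, so it is not in $\mathcal F$. Hence, for some integer $j\ge1$,
\[
e(B)-(j+1)\lambda<e(B_i)\le e(B)-j\lambda .
\]
By Lemma \ref{lem:cross}(c), each $j$ occurs for at most $2j+4$ members. By induction, the rich members contribute at most
\[
16\Lambda\cdot256^{e(B)/\lambda}\sum_{j\ge1}\frac{2j+4}{256^j}\le\frac\Lambda2\cdot256^{e(B)/\lambda},
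\]
since the series equals $512/255^2+4/255<1/32$. This proves (\ref{eq:rich}).

Finally, apply Lemma \ref{lem:chain} to a set attaining $A(c)$. By (\ref{eq:poor}) and (\ref{eq:rich}), each of the at most $D-1$ members of the chain has $\Phi\le\Lambda\cdot256^{D/\lambda}$. Hence $A(c)\le2D\Lambda\cdot256^{D/\lambda}$, which is the stated bound. Q.E.D.

\begin{theorem}\label{thm:up2}
Every deliverable two-way network of level $K$ has $\rho\le L=O(2^{23\sqrt K})$, with an absolute implied constant.
\end{theorem}

\emph{Proof}: Let $c_j=8\sqrt D\,(4/3)^j$, and let $J\ge0$ be the first index with $c_J\ge D$. Then $J=O(\log 2D)$. Apply Lemma \ref{lem:base} at $c_0$ and Lemma \ref{lem:scale} at $c_1,\dots,c_J$. Since $\sum_{j\ge1}1/c_j=3/c_0$,
\begin{align*}
\log_2\Phi(V)&\le\log_2(2D)+c_0+J\log_2(64D^3)+\frac{64D}{c_0}\\
&=16\sqrt D+O(\log^2 2D).
\end{align*}
By (\ref{eq:D}) and $16\sqrt2<23$, this is at most $23\sqrt K+O(1)$. Theorem \ref{thm:reuse} completes the proof. Q.E.D.

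\section{Results}
\label{sec:results}

Table \ref{tab:levels} collects the bounds. This section gives two consequences of them.

\begin{table}[h]
\centering
\caption{The worst-case number of levels $L$ among networks of level at most $K$, for $K\ge12$.}
\label{tab:levels}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Network class & Lower bound & Upper bound\\ \hline
Acyclic & $K$ & $K$\\ \hline
Deliverable and two-way & $2^{\sqrt{K/3}}$ & $O(2^{23\sqrt K})$\\ \hline
Deliverable & $2^{K/4}$ & $(3^K-1)/2+K^2+2K$\\ \hline
All networks & unbounded & none\\ \hline
\end{tabular}
\end{table}

\subsection{Weighted average download time}

An instance specifies a server bandwidth $S$ and, for each peer, a weight $w_v\ge0$, a download bandwidth $d_v$ and an upload bandwidth $u_v\le d_v$. The weights are not all zero, and the WADT is $\sum_v w_v/r_v$. Subject to these bandwidths, let $T_K$ be the infimum of the WADT over deliverable networks of level at most $K$. Let $T_K^{\rm sub}$ be the infimum over strictly hierarchical networks of sub-peers with at most $K$ levels. The convex program of \cite{Xie08} treats the second problem as equivalent to the first.

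\begin{corollary}\label{cor:wadt}
The supremum of $T_K^{\rm sub}/T_K$ over all instances is $2^{\Theta(K)}$. If $T_K$ is restricted to two-way networks, the supremum is $2^{\Theta(\sqrt K)}$. Both lower bounds hold for identical peers and arbitrarily large $S/\max_v u_v$.
\end{corollary}

\emph{Proof}: Given a network, the rates $r_v/\rho$ add up to at most $\inn(V)\le S$. The server can supply them directly, which multiplies the WADT by $\rho$. Theorems \ref{thm:up1} and \ref{thm:up2} give the upper bounds.

For the lower bounds, take $m$ copies of the $N$-peer network of Theorem \ref{thm:low1} or Theorem \ref{thm:low2}, with a common server. Set $S=m$, $d_v=u_v=1$ and $w_v=1/(mN)$. The level is still at most $K$, so $T_K=1$. In a network of sub-peers, each level downloads at total rate at most $S$, so $\sum_v r_v\le mK$. By convexity, $T_K^{\rm sub}\ge N/K$. Q.E.D.

Acyclic networks of level at most $K$ also satisfy $\sum_v r_v\le SK$. Thus cycles can reduce the WADT at a given level by an exponential factor. The corollary concerns a prescribed level. It does not affect the water-filling bounds of \cite{Xie08}, which place no limit on the level.

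\subsection{Long paths in graphs}

The subtour elimination program of an undirected graph asks for nonnegative edge weights that total exactly $2$ at each vertex and at least $2$ across each cut.

\begin{corollary}\label{cor:paths}
An $n$-vertex graph has a path of length $\Omega(\log^2 n)$ if (a) its subtour elimination program is feasible, or (b) it is cubic and 2-edge-connected. Each class contains infinitely many graphs whose longest path has length $O(\log^2 n)$.
\end{corollary}

\emph{Proof}: (a) Make any vertex the server. Give each edge half its weight in each direction, and drop the edges into the server. This is a deliverable two-way network with all $r_v=1$ and $\inn(V)=1$. Hence $\rho\ge n-1$, and Theorem \ref{thm:up2} gives $K=\Omega(\log^2 n)$. Conversely, in the networks of Theorem \ref{thm:low2}, giving each link twice its rate yields a feasible solution. By (\ref{eq:D}) and the definition of $K$, every path in those graphs has length at most $2K=O(\log^2 n)$.

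(b) Replace each vertex by a triangle, attaching one of its three edges to each corner. Give triangle edges weight $1/2$ and original edges weight $1$. A cut that splits at least two triangles has weight at least $2$. So does a cut that splits none, by 2-edge-connectivity. A cut that splits exactly one triangle also contains an original edge, because a 2-edge-connected cubic graph has no cut vertex. The weights are therefore feasible.

By (a), the new graph has a path on $\ell=\Omega(\log^2 n)$ vertices. Its original edges form a walk of length at least $\ell/3-1$ with no repeated edge. In a cubic graph, no vertex occurs twice in the interior of such a walk. Deleting its first and last edges therefore leaves a path. The matching examples are given in \cite[Theorem 3.4]{Cubic}. Q.E.D.

The logarithmic order is described in \cite{KMR} as best possible for weakly Hamiltonian graphs. It is best possible under 1-toughness alone \cite{Tough}, but part (a) shows that it is not once all subtour constraints are imposed.

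\section{Conclusions}
\label{sec:conc}

This paper bounds the number of levels in an equivalent strictly hierarchical network of sub-peers, for networks in which no peer uploads more than it downloads. The number equals the reuse factor up to an additive $K^2+2K$. Its worst case is $2^{\Theta(K)}$ for deliverable networks and $2^{\Theta(\sqrt K)}$ for deliverable two-way networks, in place of the value $K$ that holds for acyclic networks. Keeping only $K$ levels of sub-peers loses factors of the same orders in the WADT.

The lower and upper bounds match up to the constants in the exponents, and those constants are not determined here. For deliverable networks, the base of the exponential lies between $2^{1/4}$ and $3$.

\begin{thebibliography}{99}
\bibitem{Xie08} B. Xie, M. van der Schaar and R. D. Wesel, ``Analytical framework for optimizing weighted average download time in peer-to-peer networks,'' arXiv:0811.4030, 2008.
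\bibitem{Xie10} B. Xie, M. van der Schaar and R. D. Wesel, ``Minimizing weighted sum download time for one-to-many file transfer in peer-to-peer networks,'' arXiv:1002.3449, 2010.
\bibitem{Mutualcast} J. Li, P. A. Chou and C. Zhang, ``Mutualcast: An efficient mechanism for content distribution in a peer-to-peer (P2P) network,'' Microsoft Research technical report, 2004.
\bibitem{Mundinger} J. Mundinger, R. R. Weber and G. Weiss, ``Optimal scheduling of peer-to-peer file dissemination,'' \emph{J. Scheduling}, vol. 11, 2008.
\bibitem{Flames} L. Lov\'asz, ``Connectivity in digraphs,'' \emph{J. Combin. Theory Ser. B}, vol. 15, 1973.
\bibitem{BKN} N. Bansal, R. Khandekar and V. Nagarajan, ``Additive guarantees for degree-bounded directed network design,'' \emph{SIAM J. Comput.}, vol. 39, 2009.
\bibitem{KMR} D. Karger, R. Motwani and G. D. S. Ramkumar, ``On approximating the longest path in a graph,'' \emph{Algorithmica}, vol. 18, 1997.
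\bibitem{Tough} H. J. Broersma, J. van den Heuvel, H. A. Jung and H. J. Veldman, ``Long paths and cycles in tough graphs,'' \emph{Graphs Combin.}, vol. 9, 1993.
\bibitem{Cubic} N. K. Blanchard, E. Fischer, O. Lachish and F. Reidl, ``Longest paths in 2-edge-connected cubic graphs,'' arXiv:1903.02508, 2019.
\bibitem{FF} L. R. Ford and D. R. Fulkerson, \emph{Flows in Networks}. Princeton University Press, 1962.
\bibitem{Treedepth} M. Bria\'nski, G. Joret, K. Majewski, P. Micek, M. T. Seweryn and R. Sharma, ``Treedepth vs circumference,'' \emph{Combinatorica}, vol. 43, 2023; arXiv:2211.11410.
\bibitem{ST} D. B. Shmoys and \'E. Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Programming}, vol. 62, 1993.
\bibitem{BHK} A. Bj\"orklund, T. Husfeldt and S. Khanna, ``Approximating longest directed paths and cycles,'' in \emph{Proc. ICALP}, 2004.
\bibitem{Tutte} W. T. Tutte, \emph{Connectivity in Graphs}. University of Toronto Press, 1966.
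\bibitem{Lovasz} L. Lov\'asz, \emph{Combinatorial Problems and Exercises}. North-Holland, 1979.
\end{thebibliography}

\end{document}
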